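\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Convex Geometry in Hadamard Spaces and a Minty Theorem for the Busemann Resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento, Cruz Neto and Melo defined a resolvent for equilibrium problems by means of Busemann functions. They proved that on a Hadamard manifold it is everywhere defined and single-valued if the bifunction is monotone, coercive and upper semicontinuous in its first variable. We give a necessary and sufficient condition, valid in every geodesically complete Hadamard space: the resolvent is everywhere defined exactly when the vector field of the bifunction is maximal. This holds for monotone bifunctions on arbitrary domains, and for locally hypomonotone bifunctions on closed convex domains whose diagonal derivative is $\theta$-hypomonotone. For the first class, every bifunction has a monotone extension with everywhere defined resolvents. For the second, hemicontinuity suffices for existence in the sharp range of parameters $\lambda\theta<1$, which answers a problem of Khatibzadeh and Mohebbi. The existence results hold in all Hadamard spaces.
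\end{abstract}
{\bf Keywords}: Equilibrium problem; Busemann function; Minty's theorem; KKM lemma; Helly's theorem; Hadamard space\\
{\bf Subclass}: 47H05; 47N10; 53C23

\section{Introduction}
This paper applies convex geometry in Hadamard spaces, in particular the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM}, to resolvents of equilibrium problems. An equilibrium problem asks for a point $z$ of a closed convex set $\Omega$ with $F(z,y)\geq0$ for all $y\in\Omega$, where $F(z,\cdot)$ is convex, lower semicontinuous and vanishes at $z$; see \cite{BO}. The resolvent of $F$ was studied in Hilbert spaces in \cite{CH} and carried over to Hadamard manifolds in \cite{CLMM}. The regularizing term of \cite{CLMM} need not be convex, and this led Bento, Cruz Neto and Melo \cite{BCM} to propose
\begin{equation}\label{busres}
J^F_\lambda(x)=\{z\in\Omega:\ \lambda F(z,y)+d(z,x)\,b_{z,x}(y)\geq0\ \text{ for all }y\in\Omega\},
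\end{equation}
where $b_{z,x}$ is the Busemann function of the ray from $z$ through $x$. Their main theorem \cite[Theorem 4.2]{BCM} concerns a monotone, coercive $F$ on a finite-dimensional Hadamard manifold, upper semicontinuous in its first variable. It says that \eqref{busres} is a single point for every $x$, and that the fixed points of $J_\lambda^F$ are the equilibria.

More is known for other forms of the resolvent, which agree with \eqref{busres} by Proposition~\ref{same}. On manifolds, the resolvent of \cite{CLMM} was treated through variational inequalities in \cite{LWLY}. In Hadamard spaces, Kimura and Kishi \cite{KK} proved existence for monotone hemicontinuous bifunctions, with no coercivity, under the convex hull finite property. Kumam and Chaipunya \cite[Theorem 5.2]{KC} removed that property, and theirs is the closest earlier result. Kohsaka \cite{Ko} treated saddle functions. Khatibzadeh and Mohebbi considered the weaker condition
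\begin{equation}\label{under}
F(z,y)+F(y,z)\leq\theta\, d^2(z,y),
\end{equation}
under which the resolvent exists in Hilbert spaces for $\lambda\theta<1$ \cite{IS}. They obtained existence in some special cases and asked whether it holds in all Hadamard spaces \cite[Problem 3.11]{KM}. Recently, Conger, Hoffmann and Savar\'e \cite{CHS} studied equilibria in metric spaces under a dissipativity condition on $F(z,y)+F(y,z)$ and convexity assumptions expressed by barycentric maps.

Our main result, Theorem~\ref{main}, improves \cite[Theorem 4.2]{BCM} and \cite[Theorem 5.2]{KC} in two directions. The first concerns monotonicity. We require \eqref{under} only near each point, with a constant that may depend on the point in any way. The admissible parameters $\lambda$ are determined by the derivative of $F$ on the diagonal alone: if this derivative satisfies \eqref{under} and $F$ is hemicontinuous, the resolvent exists for $\lambda\theta<1$. The range is sharp, and the problem of \cite{KM} is a special case. Some of these resolvents cannot be produced by any bifunction, convex in its second variable, that satisfies \eqref{under} globally (Remark~\ref{killing}).

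The second direction concerns continuity and the domain. In a Hilbert space, Minty's theorem \cite{Mi} says that a monotone operator has an everywhere defined resolvent if and only if it is maximal; for bifunctions in linear spaces see \cite{BO,HK}. Whether maximality suffices in Hadamard spaces was asked in \cite{CKK}. Chaipunya \cite{Ch} disproved this for two notions of monotone operator based on dual spaces. He proved it for vector fields on the tripod, and for fields with full domain on certain proper spaces with flat tangent cones. We prove it in every Hadamard space for the vector fields associated with monotone bifunctions, with no condition on the domain. When geodesics extend to rays, so that \eqref{busres} makes sense, this characterizes the monotone bifunctions for which the conclusion of \cite[Theorem 4.2]{BCM} holds. We make no claim about maximal monotone vector fields in general.

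Two of the tools may be useful elsewhere:
\begin{itemize}
\item[a)] a Helly-type theorem for certain sets that need be neither convex nor compact (Theorem~\ref{helly});
\item[b)] an extension theorem for monotone bifunctions defined on arbitrary subsets of a Hadamard space (Theorem~\ref{extension}).
\end{itemize}

Section~\ref{sec2} fixes the notation and collects facts from convex analysis. Section~\ref{sec3} contains the intersection theorems. In Section~\ref{sec4} we solve the regularized equilibrium problem, prove the extension theorem and deduce the results on resolvents.

\section{Preliminaries}\label{sec2}
The material of this section is standard or elementary. General references are \cite{Ba,BH}.

\subsection{Notation and terminology}
Throughout, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space. It need not be locally compact. The geodesic from $x$ to $y$ is $\gamma_{x,y}:[0,1]\to X$. For every $w\in X$, the function $\varphi=d^2(w,\cdot)$ satisfies
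\begin{equation}\label{CN}
\varphi(\gamma_{x,y}(t))\leq(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y).
\end{equation}
The function $t\mapsto d(\gamma_{x,y}(t),\gamma_{x',y'}(t))$ is convex, so closures of convex sets are convex. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. The product $X\times\mathbb R$ is again a Hadamard space. Any four points satisfy (see \cite{BN})
\begin{equation}\label{quad}
d^2(x,z')+d^2(x',z)\leq d^2(x,z)+d^2(x',z')+2d(x,x')d(z,z').
\end{equation}
We call $X$ \emph{geodesically complete} if for all $z\neq x$ some geodesic ray from $z$ passes through $x$. Hadamard manifolds have this property. It is assumed only where stated.

With $\angle_z$ denoting the Alexandrov angle, put
\begin{align*}
g_z(x,y)&:=d(z,x)\,d(z,y)\cos\angle_z(x,y),\\
Q_z(x,y)&:=\tfrac12\big(d^2(z,x)+d^2(z,y)-d^2(x,y)\big),
\end{align*}
where $g_z(x,y)=0$ if $z\in\{x,y\}$. On a manifold, $g_z(x,y)=\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle$. The function $g_z$ is \emph{homogeneous} in each argument: moving that argument along a geodesic issuing from $z$, so that its distance to $z$ is multiplied by $t\geq0$, multiplies $g_z$ by $t$. Angle comparison and the first variation formula \cite[II.1.7 and II.3.6]{BH} give
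\begin{equation}\label{first}
Q_z(x,y)\leq g_z(x,y),\qquad \lim_{t\downarrow0}\frac{Q_z(x,\gamma_{z,y}(t))}{t}=g_z(x,y).
\end{equation}

\begin{lemma}\label{estimate}
If $g_z(x,z')+g_{z'}(x',z)\leq\kappa\, d^2(z,z')$, then $(1-\kappa)\,d(z,z')\leq d(x,x')$.
\end{lemma}
\begin{proof}
By \eqref{first} and \eqref{quad},
\[
\kappa\, d^2(z,z')\geq Q_z(x,z')+Q_{z'}(x',z)\geq d^2(z,z')-d(x,x')d(z,z').\qedhere
\]
\end{proof}

We identify a tangent vector with its pairing against the points of $X$, and set
\[
T_z:=\{s\,g_z(x,\cdot):\ s>0,\ x\in X\}.
\]
This is the tangent cone at $z$, taken without completion. On a manifold it is the usual tangent space. A \emph{vector field} $A$ assigns to each $z\in X$ a possibly empty set $A(z)\subset T_z$. For $\theta\in\mathbb R$, it is \emph{$\theta$-hypomonotone} if
\[
v(z')+v'(z)\leq\theta\,d^2(z,z')\qquad\text{whenever }v\in A(z),\ v'\in A(z').
\]
It is \emph{maximal $\theta$-hypomonotone} if, in addition, no strictly larger field has this property. For $\theta=0$ these are the monotone and maximal monotone fields; compare \cite{LLM,CKK}.

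\subsection{Convex Analysis Elements}
Let $\sigma$ be a unit speed ray from $z$ through $x\neq z$. Its Busemann function is $b_{z,x}(y):=\lim_{t\to\infty}(d(y,\sigma(t))-t)$. If there are several such rays, any one may be chosen. The product $d(z,x)b_{z,x}(y)$ is read as $0$ when $x=z$.

\begin{lemma}\label{sandwich}
For all $y\in X$,
\[
-g_z(x,y)\leq d(z,x)\,b_{z,x}(y)\leq\tfrac12\big(d^2(y,x)-d^2(z,x)\big).
\]
\end{lemma}
\begin{proof}
We may assume $x\ne z$. By \eqref{first} and homogeneity, $Q_z(\sigma(t),y)/t\leq g_z(x,y)/d(z,x)$. The left side tends to $-b_{z,x}(y)$ as $t\to\infty$, which gives the first inequality. The triangle inequality gives $b_{z,x}(y)\leq d(y,x)-d(z,x)$, and the second inequality follows from $a(c-a)\leq(c^2-a^2)/2$.
\end{proof}

Let $\Gamma$ be the set of convex lower semicontinuous functions $f:X\to(-\infty,+\infty]$ that are not identically $+\infty$.

\begin{lemma}\label{minorant}
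Let $f\in\Gamma$ and $z\in X$.
\begin{itemize}
\item[(a)] There is $c_0\geq0$ with $f\geq-c_0(1+d(z,\cdot))$.
\item[(b)] For every real $c<f(z)$ there is a convex Lipschitz function $k:X\to\mathbb R$ with $k\leq f$ and $k(z)\geq c$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $p$ with $f(p)<\infty$ and $r>0$ with $f\geq f(p)-1$ on the closed ball $\overline B(p,r)$. For $w$ outside this ball, convexity along $\gamma_{p,w}$ gives $f(w)\geq f(p)-d(p,w)/r$. This proves (a).

For (b), note that $f\geq c$ near $z$. Together with (a), this gives $n>0$ such that $f(w)+n\,d(w,z)\geq c$ for all $w$. Put $k(y):=\inf_w\,(f(w)+n\,d(w,y))$. Then $k$ is real-valued and $n$-Lipschitz, $k\leq f$ and $k(z)\geq c$. It is convex because $f(w)+n\,d(w,y)$ is jointly convex in $(w,y)$.
\end{proof}

\begin{lemma}\label{strong}
A continuous function $\varphi:X\to[0,\infty)$ satisfying \eqref{CN} has a unique minimizer $p$, and
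\begin{equation}\label{variance}
\varphi(w)\geq\varphi(p)+d^2(w,p),\qquad w\in X.
\end{equation}
\end{lemma}
\begin{proof}
Minimizing sequences are Cauchy by \eqref{CN} with $t=1/2$, so a minimizer $p$ exists. Apply \eqref{CN} to $\gamma_{p,w}$, use $\varphi(\gamma_{p,w}(t))\geq\varphi(p)$, divide by $t$ and let $t\downarrow0$. This gives \eqref{variance}, and hence uniqueness.
\end{proof}

\subsubsection{Jensen's Inequality}
Fix $y_1,\dots,y_N\in X$ and let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$. For $\alpha\in\Delta$, the \emph{barycenter} $\beta(\alpha)$ is the minimizer of $\varphi_\alpha:=\sum_i\alpha_id^2(y_i,\cdot)$. The following facts are known \cite{St}. The epigraph argument for (b) is also the one used in \cite[Theorem 2.1]{BCM}.

\begin{proposition}\label{bary}
The map $\beta:\Delta\to X$ is continuous, and for every $\alpha\in\Delta$:
\begin{itemize}
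\item[(a)] $\beta(\alpha)$ lies in every closed convex set containing $y_1,\dots,y_N$;
\item[(b)] $f(\beta(\alpha))\leq\sum_i\alpha_if(y_i)$ for every $f\in\Gamma$ that is finite at $y_1,\dots,y_N$;
\item[(c)] $\sum_i\alpha_iQ_{\beta(\alpha)}(x,y_i)\leq0$ for every $x\in X$.
\end{itemize}
\end{proposition}
\begin{proof}
Projection onto a closed convex set containing the $y_i$ does not increase $\varphi_\alpha$, which proves (a). The barycenter of the points $(y_i,f(y_i))$ in $X\times\mathbb R$ is $(\beta(\alpha),\sum_i\alpha_if(y_i))$, so (b) is (a) applied to the epigraph of $f$. Item (c) is \eqref{variance} for $\varphi_\alpha$ with $w=x$. Finally, adding \eqref{variance} for $\varphi_\alpha$ and for $\varphi_{\alpha'}$ gives
\[
2d^2(\beta(\alpha),\beta(\alpha'))\leq\sum_i(\alpha_i-\alpha_i')\big(d^2(y_i,\beta(\alpha'))-d^2(y_i,\beta(\alpha))\big).
\]
Since $\beta(\Delta)$ is bounded by (a), $\beta$ is continuous.
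\end{proof}

\section{A Helly-type theorem and the KKM lemma}\label{sec3}
We need two kinds of intersection results. The first passes from finite subfamilies to a whole family without using compactness. The second produces the finite intersections.

\subsection{A Helly-type theorem}
The next lemma is the classical asymptotic center construction (see \cite[Chapter 3]{Ba}), written for ultrafilters.

\begin{lemma}\label{center}
Let $\mathcal U$ be an ultrafilter on $X$ containing a bounded set, and put $\varphi(w):=\lim_{z,\,\mathcal U}d^2(w,z)$. Then $\varphi$ has a unique minimizer $p$, inequality \eqref{variance} holds, and $p$ lies in every closed convex set belonging to $\mathcal U$.
\end{lemma}
\begin{proof}
The function $\varphi$ is finite, $\sqrt\varphi$ is $1$-Lipschitz, and \eqref{CN} passes to the limit. So Lemma~\ref{strong} applies. If $C\in\mathcal U$ is closed and convex, then $d(P_Cp,z)\leq d(p,z)$ for all $z\in C$. Hence $\varphi(P_Cp)\leq\varphi(p)$, and $p=P_Cp\in C$.
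\end{proof}

A family with the finite intersection property is contained in an ultrafilter. The lemma therefore contains the following well-known fact.

\begin{corollary}\label{convexhelly}
A nonempty family of bounded closed convex subsets of $X$ with the finite intersection property has a common point.
\end{corollary}

In the next theorem the sets need not be convex. In exchange, they are indexed by the points of a convex set, so we may use the member indexed by the asymptotic center.

\begin{theorem}\label{helly}
Let $C\subset X$ be nonempty, closed and convex, let $x\in X$ and let $\kappa<1$. For each $y\in C$ let $f_y\in\Gamma$ satisfy $f_y(y)=0$, and put
\[
G(y):=\{z\in C:\ f_y(z)+Q_z(x,y)\leq\kappa\,d^2(y,z)\}.
\]
If the family $\{G(y)\}_{y\in C}$ has the finite intersection property, then $\bigcap_{y\in C}G(y)\neq\emptyset$.
\end{theorem}
\begin{proof}
Each $G(y)$ is closed. The triangle inequality gives $Q_z(x,y)\geq d^2(y,z)-d(x,y)d(y,z)$. Since $\kappa<1$, Lemma~\ref{minorant}(a) shows that $G(y)$ is bounded.

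Let $\mathcal U$ be an ultrafilter on $X$ containing every $G(y)$, and take $\varphi$ and $p$ from Lemma~\ref{center}. Since $C\in\mathcal U$, we have $p\in C$, and so $G(p)\in\mathcal U$.

Let $\varepsilon>0$. The closed convex set $\{f_p\leq-\varepsilon\}$ does not contain $p$, so it does not belong to $\mathcal U$. Hence $G(p)\cap\{f_p>-\varepsilon\}\in\mathcal U$. On this set $Q_z(x,p)-\kappa\,d^2(p,z)\leq\varepsilon$. Taking the limit along $\mathcal U$ and using \eqref{variance} with $w=x$, we obtain
\[
\varepsilon\geq\tfrac12\big(\varphi(x)+\varphi(p)-d^2(x,p)\big)-\kappa\varphi(p)\geq(1-\kappa)\varphi(p).
\]
Thus $\varphi(p)=0$, which means that $\mathcal U$ converges to $p$ in the metric of $X$. Every closed member of $\mathcal U$ then contains $p$. In particular, every $G(y)$ does.
\end{proof}

\subsection{KKM lemma}
We pull the classical lemma back along the barycenter map.

\begin{lemma}\label{kkm}
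Let $y_1,\dots,y_N\in X$, with barycenter map $\beta$. Let $h_1,\dots,h_N:X\to(-\infty,+\infty]$ be lower semicontinuous, and suppose that
\[
\sum_{i:\,\alpha_i>0}\alpha_ih_i(\beta(\alpha))\leq0\qquad\text{for all }\alpha\in\Delta.
\]
Then there is $\alpha\in\Delta$ with $h_i(\beta(\alpha))\leq0$ for every $i$.
\end{lemma}
\begin{proof}
The sets $E_i:=\{\alpha\in\Delta:h_i(\beta(\alpha))\leq0\}$ are closed, and each $\alpha$ lies in some $E_i$ with $\alpha_i>0$. By the KKM lemma for the simplex \cite{KKM}, closed sets with this covering property have a common point.
\end{proof}

\begin{remark}
Transferring the KKM lemma along a continuous image of a simplex is a known device; see \cite{Ho,CLMM,KC}. We use barycenters, rather than iterated geodesic combinations, because of Proposition~\ref{bary}(c). That inequality replaces the missing convexity of $-Q_z(x,\cdot)$.
\end{remark}

\section{Equilibrium problem}\label{sec4}
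We now turn to bifunctions. It is convenient to allow arbitrary domains and infinite values.

\begin{definition}
A \emph{bifunction with domain} $D$, where $\emptyset\neq D\subset X$, is a map $F:D\times X\to(-\infty,+\infty]$ such that $F(z,\cdot)\in\Gamma$ and $F(z,z)=0$ for all $z\in D$. An \emph{equilibrium} of $F$ is a point $z\in D$ with $F(z,\cdot)\geq0$. We call $F$ \emph{$\theta$-hypomonotone on} $C\subset D$ if \eqref{under} holds for all $z,y\in C$, and \emph{monotone} if it is $0$-hypomonotone on $D$.
\end{definition}

We say that $F$ is a \emph{bifunction on} $\Omega$ if its domain $\Omega$ is closed and convex and each $F(z,\cdot)$ is finite exactly on $\Omega$. This is the usual setting of a real function on $\Omega\times\Omega$, extended by $+\infty$ in the second variable.

\subsection{Existence for the regularized equilibrium problem}
In this subsection $F$ is a bifunction on $\Omega$. By convexity, its \emph{diagonal derivative}
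\[
F'(z,y):=\lim_{t\downarrow0}\frac{F(z,\gamma_{z,y}(t))}{t},\qquad z,y\in\Omega,
\]
exists in $[-\infty,\infty)$ and satisfies $F'\leq F$. Fix $\theta\in\mathbb R$ and consider the following assumptions:
\begin{enumerate}
\item[(i)] for each $p\in\Omega$ there are $r_p>0$ and $\Theta_p\geq0$ such that $F$ is $\Theta_p$-hypomonotone on $\Omega_p:=\Omega\cap\overline B(p,r_p)$;
\item[(ii)] $F'(z,y)+F'(y,z)\leq\theta\,d^2(z,y)$ for all $z,y\in\Omega$;
\item[(iii)] $\liminf_{t\downarrow0}F(\gamma_{z,y}(t),y)\leq F(z,y)$ for all $z,y\in\Omega$.
\end{enumerate}
Inequality \eqref{under} on $\Omega$ implies (i) and (ii). Upper semicontinuity of each $F(\cdot,y)$, even along geodesics only, implies (iii). On a manifold every $C^2$ bifunction satisfies (i), because $F(z,y)+F(y,z)$ vanishes on the diagonal together with its differential.

Assumption (iii) is not used until Section~\ref{secres}. Until then we work with a one-sided limit of $F'$.

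\begin{lemma}\label{plus}
Assume (ii). Let $z,y\in\Omega$ and $y_t:=\gamma_{z,y}(t)$. Then
\[
F^+(z,y):=\lim_{t\downarrow0}F'(y_t,y)
\]
exists in $[-\infty,\infty)$, and:
\begin{itemize}
\item[(a)] $F'(z,y)\leq F^+(z,y)$, and $F^+(z,y_r)=rF^+(z,y)$ for $0<r\leq1$;
\item[(b)] $F^+(z,y)+F^+(y,z)\leq\theta\,d^2(z,y)$;
\item[(c)] $\limsup_{t\downarrow0}\big(-F(y_t,z)/t\big)\leq F^+(z,y)\leq\liminf_{t\downarrow0}F(y_t,y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\ell:=d(z,y)$. Let $a_+(t)$ and $a_-(t)$ be the right and left derivatives at $u=t$ of the real convex function $[0,1]\ni u\mapsto F(y_t,y_u)$. For $0<t<1$ they are finite and $a_-(t)\leq a_+(t)$. For $s<t$,
\[
F'(y_s,y_t)=(t-s)\,a_+(s),\qquad F'(y_t,y_s)=-(t-s)\,a_-(t).
\]
So (ii) gives
\begin{equation}\label{slopes}
a_+(s)-a_-(t)\leq\theta\ell^2(t-s),\qquad 0\leq s<t<1.
\end{equation}
Hence $a_+(t)+\theta\ell^2t$ is nondecreasing on $[0,1)$. Since $F'(y_t,y)=(1-t)a_+(t)$, the limit $F^+(z,y)$ exists, equals $\lim_{t\downarrow0}a_+(t)$, and is at least $a_+(0)=F'(z,y)$. Also $F^+(z,y_r)=\lim_{t\downarrow0}(r-rt)a_+(rt)=rF^+(z,y)$. This proves (a).

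Reversing the geodesic gives $F^+(y,z)=-\lim_{t\uparrow1}a_-(t)$. Thus (b) follows from \eqref{slopes} as $s\downarrow0$ and $t\uparrow1$. For (c), let $t\downarrow0$ in the inequalities $F(y_t,z)\geq-t\,a_-(t)\geq-t\,a_+(t)$ and $F'(y_t,y)\leq F(y_t,y)$.
\end{proof}

For a nonempty closed convex set $C\subset\Omega$, $\lambda>0$ and $x\in X$, put
\[
S^C_\lambda(x):=\{z\in C:\ \lambda F^+(z,y)\geq g_z(x,y)\ \text{ for all }y\in C\}.
\]
By Lemma~\ref{plus}(b) and Lemma~\ref{estimate},
\begin{equation}\label{lip}
(1-\lambda\theta)\,d(z,z')\leq d(x,x'),\qquad z\in S^C_\lambda(x),\ z'\in S^C_\lambda(x').
\end{equation}
For $\lambda\theta<1$ we may therefore regard $S_\lambda^C$ as a Lipschitz map on the set where it is nonempty.

\begin{proposition}\label{local}
Assume (ii). Let $F$ be $\Theta$-hypomonotone on a nonempty closed convex set $C\subset\Omega$, and let $\mu>0$ satisfy $\mu\Theta<1$. Then for every $x\in X$ there is $z\in S^C_\mu(x)$ such that
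\begin{equation}\label{dual}
\mu F(y,z)+Q_z(x,y)\leq\mu\Theta\,d^2(y,z),\qquad y\in C.
\end{equation}
\end{proposition}
\begin{proof}
Given $y_1,\dots,y_N\in C$, put
\[
h_i(z):=\mu F(y_i,z)+Q_z(x,y_i)-\mu\Theta\,d^2(y_i,z).
\]
These functions are lower semicontinuous. For $\alpha\in\Delta$, the point $w:=\beta(\alpha)$ lies in $C$. Hypomonotonicity and Proposition~\ref{bary}(b),(c) give
\[
\sum_i\alpha_ih_i(w)\leq-\mu\sum_i\alpha_iF(w,y_i)+\sum_i\alpha_iQ_w(x,y_i)\leq-\mu F(w,w)=0.
\]
By Lemma~\ref{kkm}, all the $h_i$ are nonpositive at some point of $C$. So Theorem~\ref{helly} applies with $f_y=\mu F(y,\cdot)$ and $\kappa=\mu\Theta$. It yields $z\in C$ satisfying \eqref{dual}.

Let $y\in C$. Applying \eqref{dual} to $y_t=\gamma_{z,y}(t)$ gives
\[
-\mu\,\frac{F(y_t,z)}{t}\geq\frac{Q_z(x,y_t)}{t}-\mu\Theta\,t\,d^2(z,y).
\]
As $t\downarrow0$, Lemma~\ref{plus}(c) and \eqref{first} give $\mu F^+(z,y)\geq g_z(x,y)$.
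\end{proof}

The next lemma adapts the usual continuation argument for resolvents of accretive operators. It removes the dependence on $\Theta$.

\begin{lemma}\label{continuation}
Assume (ii). Let $C\subset\Omega$ be nonempty, closed and convex, and let $0<\mu<\lambda$ with $\lambda\theta<1$. If $S^C_\mu$ is defined on all of $X$, then so is $S^C_\lambda$.
\end{lemma}
\begin{proof}
Fix $x\in X$ and note that $\mu\theta<\mu/\lambda<1$. By \eqref{lip} and convexity of the metric, the map
\[
C\ni z\longmapsto S^C_\mu\big(\gamma_{z,x}(\mu/\lambda)\big)\in C
\]
is Lipschitz with constant $(1-\mu/\lambda)/(1-\mu\theta)<1$. Let $z$ be its fixed point. By homogeneity, $\mu F^+(z,y)\geq(\mu/\lambda)g_z(x,y)$ for all $y\in C$. Thus $z\in S^C_\lambda(x)$.
\end{proof}

\begin{theorem}\label{existence}
Assume (i) and (ii), and let $\lambda>0$ satisfy $\lambda\theta<1$. Then $S^\Omega_\lambda(x)$ consists of exactly one point for every $x\in X$.
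\end{theorem}
\begin{proof}
Uniqueness follows from \eqref{lip}. Write $S^p_\mu$ for $S^{\Omega_p}_\mu$. By Proposition~\ref{local}, $S_\mu^p$ is everywhere defined for small $\mu$, depending on $p$. By Lemma~\ref{continuation}, it is then an everywhere defined Lipschitz map for all $p\in\Omega$ and all $\mu\in(0,\lambda]$. For these $p$ and $\mu$ we have:
\begin{itemize}
\item[(L1)] if $z\in S^\Omega_\mu(x)$ and $z\in\Omega_p$, then $z=S^p_\mu(x)$;
\item[(L2)] if $z=S^p_\mu(x)$ and $d(z,p)<r_p$, then $z\in S^\Omega_\mu(x)$.
\end{itemize}
The first statement is immediate. For the second, given $y\in\Omega$, we have $\gamma_{z,y}(r)\in\Omega_p$ for small $r>0$, and both $F^+(z,\cdot)$ and $g_z(x,\cdot)$ are homogeneous.

Put $E_\mu:=\{x\in X:S^\Omega_\mu(x)\neq\emptyset\}$. We first show that $E_\mu\neq\emptyset$ for small $\mu$. Fix $p\in\Omega$. For $\mu<\lambda$ with $\mu\Theta_p<1$, let $z$ be given by Proposition~\ref{local} with $C=\Omega_p$ and $x=p$. Taking $y=p$ in \eqref{dual} and using Lemma~\ref{minorant}(a), we get
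\[
(1-\mu\Theta_p)\,d^2(z,p)\leq-\mu F(p,z)\leq\mu c_0(1+r_p),
\]
with $c_0$ independent of $\mu$. For small $\mu$ this forces $d(z,p)<r_p$, and then $p\in E_\mu$ by (L2). Fix such a $\mu$.

Next we show that $E_\mu$ is open and closed. Let $x_n\in E_\mu$ converge to $x\in X$. By \eqref{lip}, the points $z_n:=S^\Omega_\mu(x_n)$ form a Cauchy sequence. Let $w\in\Omega$ be its limit. For large $n$, (L1) gives $z_n=S^w_\mu(x_n)$, so $w=S^w_\mu(x)$ by continuity. Hence $d(S^w_\mu(x'),w)<r_w$ for all $x'$ near $x$, and these $x'$ belong to $E_\mu$ by (L2). So every point of the closure of $E_\mu$ is an interior point of $E_\mu$.

Since $X$ is connected, $E_\mu=X$. Lemma~\ref{continuation} with $C=\Omega$ completes the proof.
\end{proof}

\subsection{Extension of monotone bifunctions}
Here the domain is an arbitrary set, so $F(w,\cdot)$ may be undefined at a barycenter $w$ and the previous argument is unavailable. We say that a bifunction $\widetilde F$ with domain $\widetilde D$ \emph{extends} a bifunction $F$ with domain $D$ if $D\subset\widetilde D$ and $F\leq\widetilde F$ on $D\times X$. This order corresponds to enlarging the graph of an operator.

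The proof below follows the plan of the Debrunner--Flor extension theorem \cite{DF}, with convex functions in place of linear functionals. In linear spaces, convex functions play a related role in the definition of maximality in \cite{BO} and in Krauss's representation of monotone operators by saddle functions \cite{Kr}. The gain is that maximal monotone sets become convex.

\begin{theorem}\label{extension}
Every monotone bifunction $F$ has a monotone extension $\widetilde F$, with domain $\widetilde D$, that has the following property. For all $x\in X$ and $\lambda>0$ there is $z\in\widetilde D$ such that
\begin{equation}\label{prox}
\lambda\widetilde F(z,y)+\tfrac12\big(d^2(y,x)-d^2(z,x)\big)\geq0,\qquad y\in X.
\end{equation}
\end{theorem}
\begin{proof}
Call a set $\mathcal M\subset X\times\Gamma$ monotone if
\[
f(y')+f'(y)\leq0\qquad\text{for all }(y,f),(y',f')\in\mathcal M.
\]
The two pairs may coincide, in which case the condition reads $f(y)\leq0$. All values occurring in this inequality are finite. The set $\{(y,F(y,\cdot)):y\in D\}$ is monotone, and by Zorn's lemma it lies in a maximal monotone set $\mathcal M$. Define
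\begin{align*}
\widetilde D&:=\{y\in X:\ f(y)=0\text{ for some }f\text{ with }(y,f)\in\mathcal M\},\\
\widetilde F(y,\cdot)&:=\sup\{f:\ (y,f)\in\mathcal M\},\qquad y\in\widetilde D.
\end{align*}
Then $\widetilde F(y,y)=0$ and $\widetilde F(y,\cdot)\in\Gamma$. Taking suprema in the defining inequality shows that $\widetilde F$ is monotone, and it extends $F$. Fix $x$ and $\lambda$, and put $q:=d^2(x,\cdot)/(2\lambda)$.

\medskip\noindent\emph{Step 1: $\mathcal M$ is convex.}
Let $(y_0,f_0),(y_1,f_1)\in\mathcal M$ and $0<t<1$. Put $y_t:=\gamma_{y_0,y_1}(t)$ and $f_t:=(1-t)f_0+tf_1$. Then
\[
f_t(y_t)\leq(1-t)^2f_0(y_0)+t(1-t)\big(f_0(y_1)+f_1(y_0)\big)+t^2f_1(y_1)\leq0.
\]
In particular $f_t\in\Gamma$. For every $(y,f)\in\mathcal M$,
\[
f(y_t)+f_t(y)\leq(1-t)\big(f(y_0)+f_0(y)\big)+t\big(f(y_1)+f_1(y)\big)\leq0.
\]
By maximality, $(y_t,f_t)\in\mathcal M$.

\medskip\noindent\emph{Step 2: there is $z\in X$ with}
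\begin{equation}\label{point}
f(z)+q(z)\leq q(y)\qquad\text{for all }(y,f)\in\mathcal M.
\end{equation}
For a fixed pair $(y,f)$, the solutions $z$ form a closed convex set, which is bounded by Lemma~\ref{minorant}(a). Given finitely many pairs $(y_i,f_i)\in\mathcal M$, put $h_i:=f_i+q-q(y_i)\in\Gamma$. Jensen's inequality gives
\[
\sum_i\alpha_ih_i(\beta(\alpha))\leq\sum_{i,j}\alpha_i\alpha_jh_i(y_j)=\frac12\sum_{i,j}\alpha_i\alpha_j\big(f_i(y_j)+f_j(y_i)\big)\leq0.
\]
By Lemma~\ref{kkm} our sets have the finite intersection property, and Corollary~\ref{convexhelly} yields $z$.

\medskip\noindent\emph{Step 3: there is $h\in\Gamma$ with}
\begin{equation}\label{h}
h\geq q(z)-q,\qquad h(y)+f(z)\leq0\quad\text{for all }(y,f)\in\mathcal M.
\end{equation}
By \eqref{point}, $f(z)$ is finite whenever $(y,f)\in\mathcal M$. Consider
\[
E:=\{(y,s)\in X\times\mathbb R:\ s\geq-f(z)\text{ for some }f\text{ with }(y,f)\in\mathcal M\}.
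\]
This set is nonempty, stable under increasing $s$, and convex by Step 1. By \eqref{point}, it lies in the closed set $\{(y,s):s\geq q(z)-q(y)\}$. Its closure has the same four properties. It is therefore the epigraph of a function $h\in\Gamma$, which satisfies \eqref{h}.

\medskip\noindent\emph{Step 4: $h(z)=0$.}
By \eqref{h}, $h(z)\geq0$. Suppose that $h(z)\in(0,+\infty]$. Lemma~\ref{minorant}(b) gives a convex Lipschitz function $k\leq h$ with $k(z)>0$. Put $k_0:=k-k(z)$. Then $k_0(z)=0$ and $k_0\leq h$, so $k_0(y)+f(z)\leq0$ for all $(y,f)\in\mathcal M$. By maximality, $(z,k_0)\in\mathcal M$. Applying \eqref{h} to this pair gives $h(z)\leq-k_0(z)=0$, a contradiction.

\medskip
By Step 4, \eqref{h} and maximality, $(z,h)\in\mathcal M$. Hence $z\in\widetilde D$ and $\widetilde F(z,\cdot)\geq h\geq q(z)-q$, which is \eqref{prox}.
\end{proof}

\subsection{Resolvents of bifunctions}\label{secres}
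We first check that the choice of regularizing term does not matter.

\begin{proposition}\label{same}
Let $F$ be a bifunction with domain $D$, and let $z\in D$, $x\in X$, $\lambda>0$. Let $R:X\to\mathbb R$ be any function with
\[
-g_z(x,y)\leq R(y)\leq\tfrac12\big(d^2(y,x)-d^2(z,x)\big),\qquad y\in X.
\]
Then $\lambda F(z,\cdot)+R\geq0$ on $X$ if and only if $\lambda F(z,\cdot)\geq g_z(x,\cdot)$ on $X$.
\end{proposition}
\begin{proof}
The lower bound on $R$ gives one implication. For the other, let $y_t=\gamma_{z,y}(t)$ with $0<t\le1$. Convexity and the upper bound on $R$ give
\[
\lambda tF(z,y)\geq\lambda F(z,y_t)\geq-R(y_t)\geq Q_z(x,y_t)-\tfrac12t^2d^2(z,y).
\]
Divide by $t$, let $t\downarrow0$ and use \eqref{first}.
\end{proof}

Accordingly, in an arbitrary Hadamard space we define
\[
J^F_\lambda(x):=\{z\in D:\ \lambda F(z,y)\geq g_z(x,y)\ \text{ for all }y\in X\}.
\]
If $X$ is geodesically complete, Lemma~\ref{sandwich} shows that this is the Busemann resolvent \eqref{busres}, whichever rays are chosen. On manifolds it is the resolvent of \cite{CLMM}. The choice $R=-Q_z(x,\cdot)$ shows that it is also the resolvent of \cite{KM,KC}.

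The \emph{vector field of} $F$ is
\[
A_F(z):=\{v\in T_z:\ v\leq F(z,\cdot)\}\quad\text{for }z\in D,\qquad A_F(z):=\emptyset\quad\text{for }z\notin D.
\]
On a manifold, $A_F(z)$ is the subdifferential of $F(z,\cdot)$ at $z$. By definition,
\begin{equation}\label{JA}
z\in J^F_\lambda(x)\iff\lambda^{-1}g_z(x,\cdot)\in A_F(z).
\end{equation}

\begin{theorem}\label{main}
Let $X$ be a Hadamard space, and suppose that one of the following holds:
\begin{itemize}
\item[(A)] $F$ is a bifunction on a closed convex set $\Omega$, and satisfies (i) and (ii) for some $\theta\in\mathbb R$;
\item[(B)] $F$ is a monotone bifunction with arbitrary domain, and $\theta=0$.
\end{itemize}
Then $A_F$ is $\theta$-hypomonotone, and the following hold for each $\lambda>0$ with $\lambda\theta<1$.
\begin{itemize}
\item[(a)] The fixed points of $J^F_\lambda$ are the equilibria of $F$. If $z\in J^F_\lambda(x)$ and $z'\in J^F_\lambda(x')$, then
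\begin{equation}\label{firm}
(1-s\lambda\theta)\,d(z,z')\leq d\big(\gamma_{z,x}(s),\gamma_{z',x'}(s)\big),\qquad 0\leq s\leq1.
\end{equation}
In particular, on its domain $J^F_\lambda$ is single-valued and $(1-\lambda\theta)^{-1}$-Lipschitz, and it is firmly nonexpansive if $\theta\leq0$.
\item[(b)] If $A_F$ is maximal $\theta$-hypomonotone, then $J^F_\lambda(x)\neq\emptyset$ for all $x\in X$. If $X$ is geodesically complete, the converse is also true.
\item[(c)] In case (A), if (iii) holds, then $J^F_\lambda(x)\neq\emptyset$ for all $x\in X$.
\item[(d)] In case (B), $F$ has a monotone extension $\widetilde F$, independent of $\lambda$, such that $J^{\widetilde F}_\lambda(x)\neq\emptyset$ for all $x\in X$.
\end{itemize}
\end{theorem}
\begin{proof}
In case (B), monotonicity of $A_F$ is immediate. In case (A), let $v\in A_F(z)$ and $y\in\Omega$. Homogeneity gives $t\,v(y)\leq F(z,\gamma_{z,y}(t))$, so
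\begin{equation}\label{vplus}
v(y)\leq F'(z,y)\leq F^+(z,y).
\end{equation}
Thus $A_F$ is $\theta$-hypomonotone by (ii).

We prove (a). Since $g_z(z,\cdot)=0$, we have $z\in J^F_\lambda(z)$ exactly when $z$ is an equilibrium. If $z\in J^F_\lambda(x)$ and $z'\in J^F_\lambda(x')$, then \eqref{JA} gives
\[
g_z(x,z')+g_{z'}(x',z)\leq\lambda\theta\,d^2(z,z').
\]
Multiply by $s$, use homogeneity in the first argument, and apply Lemma~\ref{estimate} with $\kappa=s\lambda\theta$. This gives \eqref{firm}.

For (c), let $z=S^\Omega_\lambda(x)$ be the point given by Theorem~\ref{existence}. Assumption (iii) and Lemma~\ref{plus}(c) give $F^+\leq F$. Hence $\lambda F(z,y)\geq g_z(x,y)$ for $y\in\Omega$. The same inequality is trivial for $y\notin\Omega$, so $z\in J^F_\lambda(x)$.

Item (d) follows from Theorem~\ref{extension} and Proposition~\ref{same}.

It remains to prove (b). Suppose that $A_F$ is maximal, and let $x\in X$. In case (A), put $z:=S^\Omega_\lambda(x)$ and $v:=\lambda^{-1}g_z(x,\cdot)$. For $y\in\Omega$ and $v'\in A_F(y)$, inequality \eqref{vplus} and Lemma~\ref{plus}(b) give
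\[
v(y)+v'(z)\leq F^+(z,y)+F^+(y,z)\leq\theta\,d^2(z,y).
\]
Since also $v(z)=0$, maximality gives $v\in A_F(z)$, that is, $z\in J^F_\lambda(x)$. In case (B), take $\widetilde F$ from (d). The field $A_{\widetilde F}$ is monotone and contains $A_F$, so the two fields are equal. By \eqref{JA}, $J^F_\lambda(x)=J^{\widetilde F}_\lambda(x)\neq\emptyset$.

Conversely, suppose that $X$ is geodesically complete and $J^F_\lambda$ is everywhere defined. Let $A$ be a $\theta$-hypomonotone field containing $A_F$, and let $v\in A(z)$. By geodesic completeness and homogeneity, $v=\lambda^{-1}g_z(x,\cdot)$ for some $x\in X$. Take $z'\in J^F_\lambda(x)$. Then $\lambda^{-1}g_{z'}(x,\cdot)\in A(z')$, so
\[
g_z(x,z')+g_{z'}(x,z)\leq\lambda\theta\,d^2(z,z').
\]
Lemma~\ref{estimate} with $x'=x$ gives $z=z'$. By \eqref{JA}, $v\in A_F(z)$. Hence $A=A_F$.
\end{proof}

The following consequence answers \cite[Problem 3.11]{KM}. The parameter $\rho$ is called $\lambda$ there.

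\begin{corollary}\label{problem}
Let $F$ be a bifunction on a closed convex subset $\Omega$ of a Hadamard space. Suppose that $F$ satisfies \eqref{under} on $\Omega$ with $\theta\geq0$, and that $F(\cdot,y)$ is upper semicontinuous for each $y\in\Omega$. Then for all $\rho>\theta$ and $x\in X$ there is exactly one $z\in\Omega$ such that
\[
F(z,y)+\frac\rho2\big(d^2(x,y)-d^2(x,z)-d^2(z,y)\big)\geq0,\qquad y\in\Omega.
\]
\end{corollary}
\begin{proof}
Assumptions (i)--(iii) hold. Apply Theorem~\ref{main}(a),(c) with $\lambda=1/\rho$, and Proposition~\ref{same} with $R=-Q_z(x,\cdot)$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.2]{BCM} and of \cite[Theorem 5.2]{KC} imply (i)--(iii) with $\Theta_p=\theta=0$. So the statements on resolvents in both theorems follow from items (a) and (c). The new content of Theorem~\ref{main} lies in its existence statements. Item (a) and the converse in (b) use arguments that are known for monotone vector fields; see \cite{CKK}.
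\end{remark}

\begin{remark}
The range $\lambda\theta<1$ is sharp in every Hadamard space that contains a ray. Let $\Omega$ be a ray, identified with $[0,\infty)$, let $\theta>0$, and put $F(z,y)=-\theta z(y-z)$. Then \eqref{under} holds with equality, and (i)--(iii) are satisfied. For $x\in\Omega$, the condition $z\in J^F_\lambda(x)$ reads
\[
\big((1-\lambda\theta)z-x\big)(y-z)\geq0,\qquad y\geq0.
\]
If $\lambda\theta\geq1$ and $x>0$, this fails for $y>z$. Thus $J^F_\lambda(x)=\emptyset$.
\end{remark}

\begin{remark}\label{killing}
Case (A) cannot be reduced to the global inequality \eqref{under} by changing the bifunction, even when $\theta=0$. Let $X=\Omega$ be the hyperbolic plane, and let $V$ generate the rotations about a point $o$, so that $\|V(z)\|=\sinh d(o,z)$. Put
\[
F(z,y):=\tfrac12d^2\big(y,\exp_z(-V(z))\big)-\tfrac12\|V(z)\|^2,\qquad u_z(y):=\langle V(z),\exp_z^{-1}y\rangle.
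\]
Then $F$ is a smooth bifunction with $F'(z,y)=u_z(y)$. Since $V$ is a Killing field, $u_z(y)+u_y(z)=0$. So (i)--(iii) hold with $\theta=0$. Here $J_\lambda^F$ is the familiar resolvent of the field $V$ \cite{LLM}, and $z=J^F_\lambda(\exp_z(\lambda V(z)))$ for every $z$.

Suppose that a bifunction $G$ is $\Theta$-hypomonotone on its domain and that $J^G_\lambda=J^F_\lambda$ for some $\lambda>0$. Then the domain of $G$ is $X$ and $G(z,\cdot)\geq u_z$ for all $z$. Consequently
\[
u_z(y)\leq G(z,y)\leq\Theta\,d^2(z,y)-G(y,z)\leq\Theta\,d^2(z,y)+u_z(y).
\]
Fix a unit vector $e$ at $o$. For $z\neq o$, let $\iota_z$ be an isometry that takes $o$ to $z$ and $e$ to $V(z)/\|V(z)\|$. As $d(o,z)\to\infty$, the convex functions $G(z,\iota_z(\cdot))/\|V(z)\|$ converge pointwise to $u:=\langle e,\exp_o^{-1}(\cdot)\rangle$. Hence $u$ is convex. Composing with the point reflection in $o$ shows that $-u$ is convex too. The gradient of $u$ is then a nonzero parallel vector field, which does not exist on the hyperbolic plane. So there is no such $G$, for any $\Theta$.
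\end{remark}

\end{document}
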